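# Graph Cuts for Higher-Order Energies: Symmetric Submodular Energies of Order k Are Cuts up to a Factor O(k² log n)

Claude

*Autonomous unpublished manuscript*

**Abstract**

Once four or more pixels interact, a submodular energy need not have an exact graph cut construction. How far from a graph cut can it be? We answer this question, to within a factor O(log n), for every submodular energy on n pixels that is symmetric in the two labels. If such an energy has k-wise interactions, it is within a factor O(k² log n) of the cut function of a graph with O(n) edges and no auxiliary nodes. The individual terms need not be submodular, and the dependence on k is optimal. For fixed k ≥ 4, the best earlier bound we know of is n − 1. Without symmetry, we obtain the factor 2^{O(k)} log n after subtracting an explicit linear term. In the symmetric case, a factor O(k⁶ log³ n) is attained in randomized polynomial time. We apply this to fast approximate minimization after preprocessing, and to energies with cardinality constraints or dense non-submodular terms.

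**Keywords:** energy minimization, graph cuts, submodularity, low-degree polynomials.

## 1 Introduction

Graph cuts minimize every submodular energy with pairwise or triplewise pixel interactions [3, 14]. Freedman and Drineas [9] took up the class $\mathcal F^k$ of energies with k-wise interactions, which they treated as polynomials
$$E(x)=\sum_{|\alpha|\le k}a_\alpha\prod_{i\in\alpha}x_i,\qquad x\in\{0,1\}^n .$$
They showed that one cut suffices if $a_\alpha\le0$ whenever $|\alpha|\ge2$. They left open how this condition relates to submodularity, and they argued for provable approximation where exact constructions fail. Živný, Cohen and Jeavons [28] later proved that exact constructions do fail for some submodular energies in $\mathcal F^4$.

This leads to the question studied here: is every submodular energy in $\mathcal F^k$ *approximately* a graph cut? Our main setting is an energy $U+K$, where $U$ is a sum of nonnegative unary data terms and $K$ is a *prior*. By a prior we mean a submodular function that vanishes on the two constant labelings and is unchanged when the labels are exchanged. If a cut function $h$ satisfies $K\le h\le DK$, then one minimum cut minimizes $U+K$ within a factor $D$, whatever the data.

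Devanur et al. [7] showed that $D=n-1$ is always possible, and that general priors require $D=\Omega(n)$. If each k-wise term is itself submodular, their result can be applied term by term. Axiotis et al. [1] use a directed version of this idea to minimize such sums exactly. Membership in $\mathcal F^k$ provides no such decomposition, because submodularity may depend on cancellation among many terms. For $k\ge4$ it is even co-NP-hard to recognize [12] (see [8] for recent certificates), so we take it as a promise. For such priors we know of no earlier bound better than $n-1$.

Our contributions are the following.

1. **Which energies are close to cuts.**

   (a) A single parameter $\rho(K)$ determines, to within O(log n), the best factor by which an undirected graph approximates an arbitrary prior $K$ (Theorem 1).

   (b) Every prior in $\mathcal F^k$ is within $O(k^2\log n)$ of a cut function. The factor $k^2$ cannot be improved (Theorem 2).

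   (c) Every submodular energy in $\mathcal F^k$, minus an explicit linear term, is within $2^{O(k)}\log n$ of a cut function (Theorem 3). Cut functions satisfy the condition of [9]. In this sense, submodularity implies their condition approximately.

2. **What can be computed.**

   (a) For a prior in $\mathcal F^k$, a graph with factor $O(k^6\log^3n)$ can be found in randomized polynomial time (Theorem 4).

   (b) Suppose $k$ is fixed and the weights are polynomially bounded integers. After the prior has been preprocessed once, $U+K$ can be minimized within $1+\epsilon$ in nearly linear time for each data term (Theorem 5).

   (c) For fixed $k$, a polylogarithmic factor on the prior is still achievable when cardinality constraints are added. Arbitrary dense terms can also be added, at a small additive error (Theorem 6).

The closest earlier result is Räcke's approximation of graphs by convex combinations of trees [24], together with its extensions to vertex sparsifiers [5, 19, 20]. Theorem 1 extends the cut version of that result from graphs to all priors. We borrow its minimax framework. The construction of the trees has to be different, since a prior has no edges whose stretch could be measured.

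Section 2 contains the structural results, and Section 3 the algorithms.

## 2 Approximation by a Single Graph

We state the criterion in Section 2.1 and prove it in Sections 2.2 and 2.3. Section 2.4 applies it to $\mathcal F^k$, and Section 2.5 treats energies without symmetry.

We identify a labeling with the set $S\subseteq V=\{1,\dots,n\}$ of pixels labeled 1, and assume $n,k\ge2$. A prior is thus a submodular function $K$ with $K(\emptyset)=0$ and $K(S)=K(V\setminus S)$. It is necessarily nonnegative. Graphs are undirected with nonnegative weights $h_{ij}$, and $h(S)=\sum_{i\in S,\,j\notin S}h_{ij}$. Inequalities between graphs and energies are meant to hold on every $S$.

### 2.1 A Criterion

Let $\rho(K)$ be the least $\rho\ge0$ such that every partition $\mathcal P$ of $V$ satisfies
$$\sum_{Q\in\mathcal P}K(Q)\le\rho\cdot\max\{K(Y):Y\text{ is a union of parts of }\mathcal P\}.$$
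A *K-tree* is a spanning tree on $V$ in which each edge has weight $K(Q)$, where $Q$ is either side of that edge.

**Theorem 1** *Let $K$ be any prior.*

*(a) Every K-tree $T$ satisfies $K\le T$, and some convex combination $h$ of K-trees satisfies*
$$K\le h\le576\,\rho(K)\log_{4/3}n\cdot K.$$

*(b) Take any undirected graph on $V$ and additional auxiliary nodes, and let $h(S)$ be the value of its minimum cut separating $S$ from $V\setminus S$. If $K\le h\le DK$ with $D\geq 1$, then $D\ge\rho(K)/4$.*

**Proof of (b):** Contract each part of $\mathcal P$ to a terminal. By the theorem of Lovász and Cherkassky [6, 17], there is a fractional packing of paths between distinct terminals of total value $\frac12\sum_Qh(Q)$. A uniformly random union $Y$ separates the ends of each path with probability $1/2$. Hence some $Y$ satisfies
$$\sum_QK(Q)\le\sum_Qh(Q)\le4h(Y)\le4DK(Y).\qquad\square$$

Some dependence on $n$ in (a) is unavoidable. The functions $h$ in (b) are priors with $\rho\le4$, and approximating them by graphs on $V$ can require a factor $(\log n)^{\Omega(1)}$ [5, 19].

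### 2.2 Splitting an Energy

For disjoint sets $A,B,C$, put
$$I(A;B\mid C)=\tfrac12\big[K(A\cup C)+K(B\cup C)-K(A\cup B\cup C)-K(C)\big]\ge0 .$$
This quantity obeys the chain rule
$$I(A;B\cup B'\mid C)=I(A;B\mid C)+I(A;B'\mid B\cup C).$$
In particular, it is nondecreasing in $A$ and in $B$.

A *window* $Q|C$ is a pair of disjoint sets. We think of the pixels in $Q$ as free, those in $C$ as fixed to 1, and the rest as fixed to 0. The window carries the prior
$$K_{Q|C}(S)=I(Q\cap S;\,Q\setminus S\mid C),$$
and $K_{V|\emptyset}=K$. To *split* a window, we partition $Q$ into nonempty sets $A,B$ and replace it by the two windows $A|C$ and $B|C\cup A$. Treating the two sides differently in this way ensures that splitting never creates energy.

**Lemma 1** *For every split and every $S$,*
$$0\le K_{Q|C}(S)-K_{A|C}(S)-K_{B|C\cup A}(S)\le2I(A;B\mid C).$$

**Proof:** Let $A_1=A\cap S$ and $A_0=A\setminus S$, and define $B_1,B_0$ likewise. By the chain rule,
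$$K_{Q|C}(S)=I(A_1;A_0\mid C)+I(A_1;B_0\mid A_0\cup C)+I(B_1;A_0\mid A_1\cup C)+I(B_1;B_0\mid A\cup C).$$
The first and last terms are $K_{A|C}(S)$ and $K_{B|C\cup A}(S)$. By the chain rule again, each middle term lies between $0$ and $I(A;B\mid C)$. □

Now fix weights $\mu_S\ge0$ on the subsets of $V$. They define a pseudometric and a volume:
$$d(i,j)=\sum_S\mu_S\,|1_S(i)-1_S(j)|,\qquad \operatorname{vol}(Q|C)=\sum_S\mu_SK_{Q|C}(S).$$
The *charge* of a split is $I(A;B\mid C)\cdot\operatorname{diam}Q$.

**Lemma 2** *The window $V|\emptyset$ can be split recursively into singletons with total charge at most $72\log_{4/3}n\cdot\sum_S\mu_SK(S)$.*

**Proof:** We show that a window $Q|C$ with $q=|Q|\ge2$ and volume $\omega$ can be split into windows of size at most $3q/4$, with charge at most $72\omega$. This suffices, because all windows are singletons after at most $\log_{4/3}n$ such generations. By Lemma 1, the volumes in each generation sum to at most $\operatorname{vol}(V|\emptyset)$.

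Let $r$ be the least radius for which some closed ball in $Q$ contains more than $q/2$ points. Let $v$ be the center of such a ball, and write $N_t=\{u\in Q:d(u,v)\le t\}$.

The function $d(v,\cdot)$ is the sum over $S$ of $\mu_S$ times the indicator of the side of $S$ that misses $v$. The Lovász extension of a submodular function is convex and positively homogeneous [18], hence subadditive. Since $K_{Q|C}$ is symmetric, it follows that
$$\int_0^\infty K_{Q|C}(N_t)\,dt\le\omega. \tag{1}$$

We maintain a current window $X|C$, starting from $X=Q$. Each split sets $B$ aside and continues with $X=A$.

*Step 1: remove distant points.* Let $R=\max_{u\in X}d(u,v)$. While $R>4r$, choose $t\in[R/4,R/2)$ minimizing $K_{Q|C}(N_t)$, and split $X$ into $A=N_t$ and $B=X\setminus N_t$. Since $t>r$, we have $|B|<q/2$. The charge is at most
$$2R\cdot K_{Q|C}(N_t)\le8\int_{R/4}^{R/2}K_{Q|C}(N_\tau)\,d\tau.$$
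The next value of $R$ is below $R/2$, so these intervals are disjoint. By (1), the total charge is at most $8\omega$. When the step ends, $\operatorname{diam}X\le8r$.

*Step 2: divide what remains.* If $r=0$, split $X$ into singletons at no charge. Otherwise we remove sparse cuts repeatedly, as in [15].

Suppose $|X|>3q/4$. By the minimality of $r$, each point of $X$ has more than $q/4$ points of $X$ at distance at least $r$. Therefore
$$\sum_S\mu_S\,|X\cap S|\,|X\setminus S|=\sum_{\{i,j\}\subseteq X}d(i,j)\ge|X|qr/8.$$
Also $\operatorname{vol}(X|C)\le\omega$. So some $S$ with $\mu_S>0$ divides $X$ into nonempty sets $A,B$ with $|B|\le|A|$ and
$$I(A;B\mid C)\le\frac{8\omega|A||B|}{|X|qr}\le\frac{8\omega|B|}{qr}.$$
This split has charge at most $64\omega|B|/q$, and $|B|\le q/2$. Repeat until $|X|\le3q/4$. The sets $B$ are disjoint, so the total charge is at most $64\omega$. □

### 2.3 From Splits to Trees

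**Lemma 3** *For every $\mu\ge0$ there is a K-tree $T$ with*
$$\sum_S\mu_ST(S)\le576\,\rho(K)\log_{4/3}n\sum_S\mu_SK(S).$$
*Given an evaluation oracle for $K$, it can be found in time polynomial in $n$ and the size of the list of nonzero $\mu_S$.*

**Proof:** Take the hierarchy of sets produced by Lemma 2. For $j\in\mathbb Z$, let $\mathcal P_j$ be the partition formed by its maximal sets of diameter at most $2^j$. We reach $\mathcal P_j$ by performing exactly the splits of sets of diameter greater than $2^j$.

If $Y$ is a union of parts of $\mathcal P_j$, then the priors of the resulting windows all vanish on $Y$. Lemma 1 bounds $K(Y)$ by twice the sum of $I(A;B\mid C)$ over the splits performed. Hence
$$\sum_{Q\in\mathcal P_j}K(Q)\le2\rho(K)\sum_{\text{splits with diameter}>2^j}I(A;B\mid C). \tag{2}$$

The parts of all the $\mathcal P_j$, together with the singletons, form a laminar family. For a pixel $u\ne1$, let $Q_u$ be the largest member whose least element is $u$. Let $Q_u^+$ be the smallest member strictly containing $Q_u$, and join $u$ to the least element of $Q_u^+$. This gives a tree $T$ rooted at pixel 1, in which the subtree of $u$ is $Q_u$. Give the edge above $u$ the weight $K(Q_u)$.

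The length of this edge is at most $\operatorname{diam}Q_u^+$. If $2^j<\operatorname{diam}Q_u^+\le2^{j+1}$, then $Q_u\in\mathcal P_j$. Thus
$$\sum_S\mu_ST(S)=\sum_{i<i'}T_{ii'}\,d(i,i')\le\sum_j2^{j+1}\sum_{Q\in\mathcal P_j}K(Q).$$
Substitute (2), and use $\sum_{2^j<\Delta}2^{j+1}\le4\Delta$. The result is at most $8\rho(K)$ times the total charge, and Lemma 2 gives the bound. Each choice in the construction is among polynomially many candidates. □

**Proof of Theorem 1(a):** Submodularity and symmetry give
$$K(X\triangle Y)\le K(X\setminus Y)+K(Y\setminus X)\le K(X)+K(Y).$$
Root a K-tree $T$. Either $S$ or its complement is the symmetric difference of the subtrees below the edges that $S$ cuts. Hence $K(S)\le T(S)$. (This domination is also used in [7].)

Let $D=576\rho(K)\log_{4/3}n$, and consider the finite zero-sum game with payoff $T(S)-DK(S)$. By Lemma 3, every distribution on sets has a reply $T$ with expected payoff at most 0. By the minimax theorem, one distribution on K-trees has expected payoff at most 0 against every $S$. □

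### 2.4 The Symmetric $\mathcal F^k$ Case

One might hope to read the graph off the polynomial, by averaging $-\partial_i\partial_jK$ over uniformly random labelings. This fails already for $k=4$. Divide the pixels into two halves, let $s$ and $t$ be the fractions labeled 1 in each, and take the prior
$$K=(s-t)^4+6s(1-s)+6t(1-t).$$
Separating the halves costs 1, but the averaged weights across that cut total only $O(1/n)$.

We use the criterion instead, together with **Markov's inequality**: if a polynomial $\varphi$ of degree at most $k$ maps $[0,1]$ into an interval of length $M$, then $|\varphi'|\le k^2M$ on $[0,1]$. Applying this inequality after symmetrization is an idea of Nisan and Szegedy [21].

**Theorem 2** *For every prior $K\in\mathcal F^k$ there is a graph $h$ on $V$, with $O(n)$ edges, such that*
$$\boxed{K(S)\le h(S)\le O(k^2\log n)\,K(S)\qquad\text{for all }S\subseteq V.}$$
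*Conversely, for $n\ge8k^2$, some prior in $\mathcal F^k$ requires a factor $\Omega(k^2)$ from every undirected graph, even one with auxiliary nodes.*

**Proof:** Fix a partition $\mathcal P$, and let $M$ be the maximum of $K$ over unions of parts. Let $\varphi(t)$ be the expected value of $K$ when each part is included independently with probability $t$. A monomial meets at most $k$ parts, so $\deg\varphi\le k$. Moreover $0\le\varphi\le M$ on $[0,1]$, and $\varphi'(0)=\sum_QK(Q)$. Markov's inequality gives
$$\rho(K)\le k^2. \tag{3}$$
Now apply Theorem 1(a). Any graph can be reduced to $O(n)$ edges while preserving all cuts within a factor 2 [2].

For the converse, let $\nu=\lfloor(k+1)/3\rfloor$. Define a polynomial $R$ of degree $\nu-1$ by
$$R(\sin^2\theta)=(\sin\nu\theta/\sin\theta)^2.$$
On $[0,1]$ we have $0\le R(t)\le\min(\nu^2,1/t)$, and $R(t)\ge(2\nu/\pi)^2$ for $t\le1/\nu^2$. Let $\psi$ solve
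$$\psi''(t)=-R(t)^3-R(1-t)^3,\qquad\psi(0)=\psi(1)=0.$$
Then $\psi$ is concave on $[0,1]$, symmetric about $1/2$, and of degree at most $3\nu-1\le k$. So $K(S)=\psi(|S|/n)$ is a prior in $\mathcal F^k$. Furthermore,
$$\psi'(0)=\int_0^1R^3\,dt\ge\frac{\nu^4}{16},\qquad \psi(\tfrac12)=\int_0^1\min(t,1-t)R^3\,dt\le\frac{3\nu^2}2.$$
Since $|\psi''|\le2\nu^6$ and $n\ge32\nu^2$, we get $n\psi(1/n)\ge\nu^4/32$. The partition into singletons then gives $\rho(K)\ge\nu^2/48$, and Theorem 1(b) applies. □

We make two comments.

1. The upper bound is robust. Suppose a prior satisfies $K\le p\le cK$ for some polynomial $p$ of degree $k$, which need not be submodular. Applying the argument to $p$ gives $\rho(K)\le ck^2$. So a prior that is approximated by a low-degree polynomial is also approximated by a quadratic one.

2. We do not know whether the factor $\log n$ is necessary within $\mathcal F^k$.

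### 2.5 Dropping Symmetry

From now on we also evaluate energies on $[0,1]^n$, using their multilinear polynomials. Submodularity says that $\partial_i\partial_jE\le0$ on this cube.

Share each coefficient of $E$ equally among its pixels, and put
$$L(x)=a_\emptyset+\sum_ix_i\sum_{\alpha\ni i}\frac{a_\alpha}{|\alpha|}.$$
The coefficient of $x_i$ equals $\int_0^1\partial_iE(s,\dots,s)\,ds$, which is Owen's formula for the Shapley value [22]. We call $G=E-L$ the *normal form* of $E$. It satisfies $G(\emptyset)=G(V)=0$. For a prior, the identity $K(x)=K(\mathbf 1-x)$ gives $L=0$.

**Theorem 3** *Let $G$ be the normal form of a submodular energy $E\in\mathcal F^k$. There is a graph $h$ on $V$, with $O(n)$ edges, such that $0\le G\le h\le2^{O(k)}\log n\cdot G$.*

**Proof:** The function $K(S)=G(S)+G(V\setminus S)$ is a prior in $\mathcal F^k$. By Theorem 2, it suffices to show that
$$(4k^26^k)^{-2}K\le G\le K. \tag{4}$$
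Let $\Phi(s,t)=E(s1_S+t1_{V\setminus S})$ and $w=-\partial_s\partial_t\Phi\ge0$. Then
$$G(S)=\int_0^1[\partial_s\Phi(s,0)-\partial_s\Phi(s,s)]\,ds=\iint_{0\le t\le s\le1}w .$$
Likewise, $G(V\setminus S)$ is the integral of $w$ over the other half of the unit square. Hence $0\le G\le K$.

Let $p\ge0$ be a polynomial of degree at most $k$ on $[0,1]$. Let $J$ be either half of this interval, and let $M=\max_Jp$. Markov's inequality gives $|p'|\le2k^2M$ on $J$, so $\int_Jp\ge M/(4k^2)$. Chebyshev's growth bound gives $p\le(3+\sqrt8)^kM\le6^kM$ on $[0,1]$. Therefore $\int_0^1p\le4k^26^k\int_Jp$.

Apply this to $w$ in each variable. The triangle $t\le s$ contains $[\frac12,1]\times[0,\frac12]$, which proves (4). □

The multiplicative guarantee here concerns $G$. We do not claim one for an arbitrary nonnegative $E$ before normalization.

## 3 Approximation Algorithms

The game in Section 2.3 has exponentially many strategies, and finding a best set $S$ is a sparsest cut problem. For priors given only by an oracle, sparsest cut and balanced cut cannot be approximated within $o(\sqrt{n/\log n})$ using polynomially many queries [27]. We therefore use the polynomial a second time. Section 3.1 extracts graphs that certify lower bounds on $K$, and Section 3.2 uses them to compute the trees. Sections 3.3 and 3.4 give the applications.

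Throughout, an energy is given as a list of $m$ monomials with integer coefficients.

### 3.1 Graphs from second derivatives

Let $K\in\mathcal F^k$ be a prior. Given a window $Q|C$ and $y\in[0,1]^Q$, let $w_{ij}(y)\ge0$ be the value of $-\partial_i\partial_jK$ at the point that equals $y$ on $Q$, 1 on $C$, and 0 elsewhere.

**Lemma 4** *For all $y$ and $S$,*
$$\sum_{i\in Q\cap S,\ j\in Q\setminus S}w_{ij}(y)\le2k^4K_{Q|C}(S).$$

**Proof:** Suppose $p$ has degree at most $k$ and nonnegative first derivatives on a unit cube. Apply Markov's inequality on the segments from $y$ to $\mathbf 1$ and from $y$ to $\mathbf 0$, and add the results. This gives
$$\sum_i\partial_ip(y)\le k^2\,(p(\mathbf 1)-p(\mathbf 0)). \tag{5}$$
Write $K(u,v)$ for the restriction of $K$ to the window, with $u$ indexed by $Q\cap S$ and $v$ by $Q\setminus S$. Apply (5) first to $u\mapsto-\sum_{j\in Q\setminus S}\partial_jK(u,v)$, and then to $v\mapsto K(\mathbf 0,v)-K(\mathbf 1,v)$. Both are nondecreasing by submodularity. We obtain
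$$\sum w_{ij}(y)\le k^2\sum_j\partial_j\big[K(\mathbf 0,v)-K(\mathbf 1,v)\big]\le k^4\big[K(\mathbf 0,\mathbf 1)-K(\mathbf 1,\mathbf 1)-K(\mathbf 0,\mathbf 0)+K(\mathbf 1,\mathbf 0)\big].$$
The last bracket is $2K_{Q|C}(S)$. □

**Lemma 5** *For any ordering of $V$, one can compute in polynomial time a graph $g$ such that $g\le k^4\lceil\log_2n\rceil K$, and $g(S)=K(S)$ for every initial segment $S$.*

**Proof:** Starting from $V|\emptyset$, split each window into its earlier half $A$ and its later half $B$. Each pair of pixels is separated by exactly one split. For $i\in A$ and $j\in B$, put
$$g_{ij}=\iint_{0\le t\le s\le1}w_{ij}(s1_A+t1_B)\,ds\,dt.$$
By Lemma 4, the edges created in $Q|C$ contribute at most $k^4K_{Q|C}(S)$ to $g(S)$. By Lemma 1, each of the $\lceil\log_2n\rceil$ levels contributes at most $k^4K(S)$.

For $i\in Q$, let $\sigma_i(Q|C)=\int_0^1\partial_iK(1_C+t1_Q)\,dt$. For $i\in A$ and $j\in B$, the fundamental theorem of calculus gives
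$$\sigma_i(A|C)-\sigma_i(Q|C)=\sum_{j'\in B}g_{ij'},\qquad \sigma_j(B|C\cup A)-\sigma_j(Q|C)=-\sum_{i'\in A}g_{i'j}.$$
At the root, $\sigma_i=0$ by symmetry. At the leaf $\{i\}|C$, the set $C$ consists of the pixels before $i$, and $\sigma_i=K(C\cup\{i\})-K(C)$. Hence
$$K(C\cup\{i\})-K(C)=\sum_{j\text{ after }i}g_{ij}-\sum_{j\text{ before }i}g_{ij}.$$
Summing over an initial segment $S$ gives $K(S)=g(S)$. □

### 3.2 Computing the trees

**Theorem 4** *Given a prior $K\in\mathcal F^k$, a randomized algorithm finds, in expected polynomial time, a convex combination $h$ of polynomially many K-trees with $K\le h\le O(k^6\log^3n)\,K$.*

**Proof:** If $K(S)=0$, Lemma 4 shows that no monomial meets both $S$ and its complement. The energy $K$ is a sum of priors on the connected components of its hypergraph of monomials. We may treat the components separately, couple their tree distributions using one uniform random number, and join the trees by edges of weight zero. So assume $K(S)\ge1$ whenever $\emptyset\ne S\ne V$.

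Let $\ell\ge0$ assign lengths to the pairs of pixels, and let $d_\ell$ be the shortest-path distance. We use Bourgain's embedding [4] in the algorithmic form of [16]. In expected polynomial time it gives $N=O(\log^2n)$ functions $z_1,\dots,z_N:V\to\mathbb R_{\ge0}$, each 1-Lipschitz for $d_\ell$, such that
$$d(i,j):=\frac1N\sum_b|z_b(i)-z_b(j)|\ge\frac{d_\ell(i,j)}{O(\log n)}.$$

Let $\mu_S$ be the average over $b$ of the length of $\{t\ge0:\{z_b>t\}=S\}$. These weights have polynomial support, and their pseudometric is $d$. Let $g^b$ be the graph of Lemma 5 for the decreasing order of $z_b$, and let $g$ be the average of the $g^b$. Level sets of $z_b$ are initial segments, so
$$\sum_S\mu_SK(S)=\frac1N\sum_b\sum_{i<j}g^b_{ij}\,|z_b(i)-z_b(j)|\le\langle g,\ell\rangle.$$
Lemma 3 and (3) now give a K-tree $T$ with $\langle T,d_\ell\rangle\le\Lambda\langle g,\ell\rangle$, for a fixed integer $\Lambda=O(k^2\log^2n)$.

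Route the weight of each edge of $T$ along a shortest path, and let $f$ be the graph of resulting loads. Then $T(S)\le f(S)$ for every $S$, and the vector $e=f-\Lambda g$ satisfies $\langle e,\ell\rangle\le0$. The encoding length of $e$ has a polynomial bound independent of $\ell$.

We have thus built a separation oracle for the empty polytope
$$\{\ell\in[0,1]^{\binom V2}:\langle e,\ell\rangle\ge1\text{ for every possible output }e\}.$$
The ellipsoid method [13] collects polynomially many outputs whose constraints are already infeasible in the cube. By linear programming duality, we can compute a convex combination $\bar e=\bar f-\Lambda\bar g$ of them with $\langle\bar e,\ell\rangle<1$ throughout the cube.

Let $h$ be the corresponding combination of trees, and take $\ell$ to be the indicator of the pairs separated by $S$. For $\emptyset\ne S\ne V$,
$$K(S)\le h(S)\le\bar f(S)<\Lambda\bar g(S)+1\le\big(\Lambda k^4\lceil\log_2n\rceil+1\big)K(S).\qquad\square$$

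### 3.3 Minimization in nearly linear time after preprocessing

In vision, one prior is often used with many data terms. The graph can then serve as a preconditioner, following Sherman's approach to maximum flow [26].

We need the following result of Räcke, Shah and Täubig [25] and Peng [23]. For a connected graph $h'$ with polynomially bounded integer weights, one can find in nearly linear time, with high probability, a laminar family $\mathcal Q$ of nonempty proper subsets and a factor $\Gamma=\operatorname{polylog}n$ with the following property. For every vector $y$ with sum zero,
$$|y(Q)|\le h'(Q)\ \text{ for all }Q\in\mathcal Q\quad\Longrightarrow\quad|y(S)|\le\Gamma h'(S)\ \text{ for all }S. \tag{6}$$

**Theorem 5** *Fix $k$. Let $G$ be the normal form of a submodular energy in $\mathcal F^k$ with polynomially bounded integer coefficients. (If that energy is a prior, $G$ is the prior itself.) After randomized polynomial-time preprocessing of $G$, the following holds.*

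*Given $0<\epsilon<1$ and $U=\sum_iU_i(x_i)$, where the $U_i$ take nonnegative polynomially bounded integer values, one can minimize $U+G$ within a factor $1+\epsilon$, with high probability, in time $(m+n)\,\epsilon^{-2}\operatorname{polylog}(n/\epsilon)$.*

**Proof:** Preprocessing by Theorem 4, inequality (4) and [2] yields a graph $h$ with $O(n)$ edges and $G\le h\le O(\log^3n)G$.

Add a source $\mathsf s$ and a sink $\mathsf t$. Join each pixel $i$ to $\mathsf s$ with weight $U_i(0)$, and to $\mathsf t$ with weight $U_i(1)$. Add the cut function of these edges to $G$ and to $h$, and call the results $G'$ and $h'$. We must minimize $G'$ over $\mathsf s$–$\mathsf t$ cuts, meaning sets that contain $\mathsf s$ but not $\mathsf t$.

If $\mathsf s$ and $\mathsf t$ are disconnected in $h'$, the component of $\mathsf s$ has value zero. Otherwise the optimum is at least $1/k!$, because all values are multiples of $1/k!$. In that case, add to $h'$ a spanning path with weights $1/n^2$, and round all its weights up to multiples of $1/n^2$. We still have $G'\le h'$ everywhere, and $h'\le DG'$ on $\mathsf s$–$\mathsf t$ cuts for some $D=O(\log^3n)$. Compute $\mathcal Q$ as in (6).

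We test a target value $\lambda>0$ as follows. Let $a=\lambda(1_{\mathsf s}-1_{\mathsf t})$. If some $Q\in\mathcal Q$ has $|a(Q)|>h'(Q)$, then $Q$ or its complement is an $\mathsf s$–$\mathsf t$ cut of value below $\lambda$, and we stop. Otherwise, run multiplicative weights [10] over the $O(n)$ pairs $(Q,\sigma)$ with $\sigma=\pm1$.

In a round with distribution $p$, form
$$z=\sum p_{Q,\sigma}\,\sigma1_Q/h'(Q).$$
Let $\beta$ be the vector of successive increments of $G'$ along the decreasing order of $z$. By submodularity, $\beta(S)\le G'(S)$ for all $S$, with equality on initial segments. In particular, $\beta$ sums to zero and $|\beta(Q)|\le h'(Q)$.

If a level set $S$ of $z$ has $G'(S)<a(S)$, it is an $\mathsf s$–$\mathsf t$ cut of value below $\lambda$, and we stop. If not, integrating over level sets gives $\langle a-\beta,z\rangle\le0$. Give the pair $(Q,\sigma)$ the payoff $\sigma\,(a-\beta)(Q)/h'(Q)$, which lies in $[-2,2]$. The expected payoff under $p$ is $\langle a-\beta,z\rangle\le0$.

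By the regret bound, after $O(\eta^{-2}\log n)$ rounds every pair has average payoff at most $\eta$. Apply (6) to $(a-\bar\beta)/\eta$, where $\bar\beta$ is the average of the vectors $\beta$. Every $\mathsf s$–$\mathsf t$ cut then satisfies
$$\lambda=a(S)\le\bar\beta(S)+\Gamma\eta h'(S)\le(1+\Gamma D\eta)\,G'(S).$$
With $\eta=\epsilon/(3\Gamma D)$, the test either finds a cut of value below $\lambda$ or proves that the optimum is at least $\lambda/(1+\epsilon/3)$. Binary search over powers of $1+\epsilon/3$ gives the required approximation.

Each round takes $O(m+n\log n)$ time. To compute $\beta$, we simply assign the coefficient of each monomial to its last pixel in the order. □

### 3.4 Global constraints and dense non-submodular terms

Freedman and Drineas [9] treat two kinds of energy separately: those minimized by cuts, and dense ones minimized by sampling. The trees allow a submodular prior and an arbitrary dense term to appear in the same energy.

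**Theorem 6** *Let $K\in\mathcal F^k$ be a prior, let $U$ be unary, and let $D=O(k^6\log^3n)$ be the factor of Theorem 4.*

*(a) Partition the pixels into a fixed number of classes. Let $\Psi$ be any tabulated function of the numbers of ones in the classes, with the value $+\infty$ allowed. In expected polynomial time one can find $x$ with*
$$U(x)+K(x)+\Psi(x)\le\min_y\,[\,U(y)+DK(y)+\Psi(y)\,].$$

*(b) Fix $r$ and $\epsilon>0$. Let instead*
$$\Psi(x)=\sum_{i_1,\dots,i_r}\Psi_{i_1\dots i_r}(x_{i_1},\dots,x_{i_r}),$$
*with arbitrary terms of absolute value at most $W$. Then the same bound can be achieved with an additional error $\epsilon Wn^r$, with probability at least $9/10$.*

**Proof:** (a) For each tree $T$ of Theorem 4 and each vector of counts, dynamic programming on $T$ finds a labeling that minimizes $U+T$ subject to those counts. Return the best of these labelings under the true energy.

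For any $y$, some tree has $T(y)\le DK(y)$. The labeling $x$ found for that tree and the counts of $y$ has $\Psi(x)=\Psi(y)$, and
$$U(x)+K(x)\le U(x)+T(x)\le U(y)+DK(y).$$

(b) Frieze and Kannan [11] approximate any $n\times\dots\times n$ array of dimension $r$, with entries bounded by $W$, by a linear combination of a constant number of indicators of product sets. Their randomized polynomial-time algorithm makes the error in the sum over every product set at most $\delta Wn^r$, for any fixed $\delta>0$ and any fixed failure probability.

Apply this with $\delta=\epsilon/2^{r+1}$ to the array of values for each of the $2^r$ label patterns. The factors of the product sets divide $V$ into a constant number of classes. Then $\Psi$ is uniformly within $\epsilon Wn^r/2$ of a function of the counts in these classes, and (a) applies. □

In particular, minimum bisection has an $O(k^6\log^3n)$-approximation for every prior in $\mathcal F^k$. Thus the $\sqrt{n/\log n}$ oracle barrier of [27] does not persist for priors of bounded order.
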